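# Adapting to the Haystack: The Worst-Case Value of Adaptive Labeling under Class Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive importance sampling is used to cut the cost of evaluating classifiers on imbalanced data. This paper determines, up to logarithmic factors, how many labels adaptivity can save in the worst case. We consider a finite pool with fixed binary labels, of which at most a fraction $1/\kappa$ are positive, and a vector of measures that are linear in the labels. Take any adaptive procedure that uses $n$ labels. If error is the maximum over $d$ components, static importance sampling matches its worst-case expected error up to a constant, using $n\min\{\kappa,\sqrt n,d\}$ labels up to logarithmic factors. For an arbitrary norm and any integer $1\le k\le\log_2n$, a static procedure matches it up to a factor $O(k)$, using $O(n^{1+1/k}\min\{\kappa,n\}\log^9n)$ labels. This bound is free of the dimension and the pool size. Two-stage examples attain both minima up to logarithmic factors, the second in the Euclidean norm.

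## 1 Introduction

When positives are rare, most labels bought for evaluation say little about performance. A *static* design responds by favoring items that look important in advance. An *adaptive* design also revises its choices as labels arrive. Adaptivity has a practical price, since annotation can no longer run in a single batch. It is therefore worth knowing how much it can return.

Marchant and Rubinstein [1] developed an adaptive importance sampling framework that extends earlier methods [2, 3] to vector-valued measures. These include the accuracies of several systems on several sub-populations. Their optimality guarantee concerns asymptotic total variance. For a deterministic oracle, it is proved in a limit where the whole pool has been labeled. It does not say what adaptivity is worth on a finite budget, or whether another algorithm could gain much more.

In this paper, we answer the worst-case form of this question for every vector-valued risk. We call the *gain* the factor by which a static budget must exceed an adaptive budget $n$ to reach a comparable worst-case error. Table 1 gives the largest possible gain.

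**Table 1.** Largest gain over linear measures, when at most a fraction $1/\kappa$ of the labels are positive. Logarithmic factors are omitted.

| Error criterion | Largest gain | Limit | Example |
|---|---|---|---|
| Maximum over $d$ components | $\min\{\kappa,\sqrt n,d\}$ | Theorem 1 | Theorem 3(a) |
| Euclidean or arbitrary norm, unrestricted $d$ | $\min\{\kappa,n\}$ | Theorem 2 | Theorem 3(b) |

"Comparable" means within a constant in the first row. In the second row it means within $O(\log n)$, or within a constant at the cost of an arbitrarily small power of $n$ in labels.

The limits are lower bounds that hold for each measure and for all adaptive procedures, including biased ones. They show that class imbalance is necessary for a polynomial gain, and that a scalar risk never admits one. The examples show that vector-valued measures do: static sampling can need quadratically more labels than two-stage sampling. All proofs are in the appendices.

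## 2 Preliminaries

### 2.1 Problem formulation

A pool of $M$ items has unknown labels $y\in\{0,1\}^M$, which an oracle reveals one at a time. The number of positives $|y|$ is at most a known integer $P$, with $1\le P\le M$. The *imbalance* is $\kappa=M/P$. Features and system outputs are known and free to use.

For any loss $\ell$ with values in $\mathbb R^d$, the risk $M^{-1}\sum_i\ell(x_i,y_i)$ equals a known constant plus $Ay$, for a known matrix $A\in\mathbb R^{d\times M}$. We call $Ay$ a *linear measure*. Examples are accuracies, precisions, Brier scores and confusion matrices, for any collection of systems and sub-populations.

Given a norm on $\mathbb R^d$, the *error* of a randomized procedure with output $\hat R$ is
$$\max_{|y|\le P}\ \mathbb E\|\hat R-Ay\| .$$

Throughout, $C$ and $c$ are positive absolute constants whose values may change. Products of vectors are coordinatewise, and $A_i$ is the $i$-th column of $A$.

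### 2.2 Adaptive and static procedures

**Definition 1 (Minimal errors).** We consider the infimum of the error over three classes.

- $e^{\rm ad}(n)$ is the infimum over procedures that query at most $n$ labels, chosen adaptively.
- $e^{\rm st}(m)$ is the infimum over procedures whose query set is independent of the labels and has expected size at most $m$.
- $e^{\rm is}(m)$ is the infimum over static importance samplers
$$\hat R=\sum_i\frac{\delta_i}{p_i}\,y_iU_i,\qquad \delta_i\sim{\rm Bernoulli}(p_i)\text{ independently},\qquad\sum_ip_i\le m. \tag{1}$$
Here $U\in\mathbb R^{d\times M}$ is fixed in advance, $U_i=0$ if $p_i=0$, and $0/0=0$.

Clearly $e^{\rm st}\le e^{\rm is}$. With $U=A$, (1) is the Horvitz–Thompson estimator [12]. Other choices of $U$ trade bias for variance.

**Remark 1.** These errors are worst-case over labelings. Our results do not restrict the gain on a particular favorable dataset.

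## 3 Limits on the gain from adaptivity

### 3.1 Maximum error

We begin with the case where every reported number must be accurate.

**Theorem 1 (Maximum norm).** *Let $n\ge2$ and $g=\min\{\kappa,\sqrt n,d\}$. For every linear measure, in the maximum norm,*
$$e^{\rm ad}(n)\ \ge\ c\,e^{\rm is}\big(C\,g\,n\,\log^3n\,\log(2d)\big).$$

The proof (Appendix B) builds one static design for each term of the minimum. It controls each component separately and then takes a union bound.

### 3.2 Arbitrary norms

A general norm is a maximum over exponentially many linear functionals, so a union bound is too costly. This is already so for the Euclidean norm, which underlies the total variance criterion of [1]. Our main result avoids any dependence on the dimension.

**Theorem 2 (Any norm).** *Let $n\ge2$ and $B=\min\{\kappa,n\}$, and let $1\le k\le\log_2n$ be an integer. For every linear measure and every norm,*
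$$e^{\rm ad}(n)\ \ge\ \frac ck\,e^{\rm st}\big(C\,B\,n^{1+1/k}\log^9n\big).$$
*For the maximum norm, $e^{\rm st}$ may be replaced by $e^{\rm is}$.*

The proof (Appendix C) has three steps.

1. By duality, importance sampling fails only if some bounded conditional mean $\theta$ of the sampling noise has $\|A\theta\|$ large.
2. We hide $\theta$ among independent decoys and run the adaptive procedure. It cannot favor $\theta$ over the decoys, so it estimates $A\theta$ while learning little about $\theta$. The cap on positives limits the number of decoys, and this produces the factor $B$.
3. Conditioning on what was learned gives a smaller conditional mean with nearly the same image under $A$. After $O(k)$ repetitions it is too small to detect, so its image must be small.

### 3.3 Precision and recall

Recall is not linear in the labels. It can still be covered when the number of positives is known to within a constant factor.

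**Corollary 1 (PR curves).** *Let $4$ divide $P$, and let $n\ge2$. Consider $d$ classifiers with nonempty predicted-positive sets $T_1,\dots,T_d$, where $T_1\subset T_2$, $|T_1|=P/4$ and $|T_2|=P/2$. Suppose an adaptive procedure with $n$ labels estimates all their precisions and recalls with expected maximum error at most $\epsilon$ whenever $P/4\le|y|\le P$. Then a static procedure with the budget of Theorem 1 has error at most $C\epsilon$ on the same labelings.*

The condition on $T_1,T_2$ holds if one scoring system is reported at these two thresholds. The proof is in Appendix D.

## 4 Evaluation tasks that attain the limits

Both tasks use sub-populations of size $P$, so all positives may lie in one of them. A static design must prepare for every such case. An adaptive one first finds out where the positives are.

**Theorem 3 (Sharpness).** *Let $\kappa\ge1$ be an integer.*

*(a) Let $n\ge16$, $d\ge1$ and $G=\min\{\kappa,\lfloor\sqrt n\rfloor,d\}$. There is a $d$-dimensional linear measure with imbalance $\kappa$ such that, in the maximum norm,*
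$$e^{\rm ad}(n)\le\frac{C\log n}{\sqrt n},\qquad e^{\rm st}(m)\ge c\sqrt{G/m}\quad\text{for }G\le m\le Gn .$$

*(b) Let $t\ge1$ be an integer and $n\ge2t^6$. There is a linear measure with imbalance $\kappa$ such that, in the Euclidean norm,*
$$e^{\rm ad}(n)\le\frac2t,\qquad e^{\rm st}\!\left(\frac{n\min\{\kappa,n\}}{800\,t^{12}}\right)\ge\frac1{10}.$$

*Both adaptive procedures use two stages.*

In (a), the measure lists the prevalence in each sub-population. In (b), it lists the accuracy of each of several systems on each sub-population. The constructions are in Appendix E.

To compare (b) with Theorem 2, take $k=\lfloor\log_2n\rfloor$. Then $O(Bn\log^9n)$ static labels always bring the error within a factor $C\log n$ of the adaptive one. Taking $t$ to be a large multiple of $\log n$ shows that, for large $n$, a budget of $cBn/\log^{12}n$ can fail to do so.

## 5 Related work

Importance sampling for evaluation has been developed in static [3] and adaptive [1, 2, 4, 5] forms. Beh and Morio [6] derive optimal densities for estimating several expectations at once. Lower bounds for adaptive sampling are known for particular scalar tasks, including stratified integration [7] and recall audits [8]. We know of no earlier finite-budget comparison of adaptive and static labeling that covers all vector-valued risks.

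The closest results come from information-based complexity. Heinrich proved that adaptive function evaluations can give polynomial gains for randomized linear problems, first for vector-valued means [9] and then for approximation [10]. Theorem 3(a) is a binary version of his first construction. Part (b) uses the same principle of locating heavy groups and then resampling them. Our main contribution is the matching limits, which hold for every measure.

Krieg, Novak and Ullrich [11] bound the gain for general linear problems when arbitrary linear measurements are allowed. For function evaluations they treat uniform approximation and pose the general question. Theorem 2 addresses a randomized form of that question for sparse binary inputs, with arbitrary operator and norm.

Several proof ideas have precedents. Hiding an input among independent copies is the direct-sum device of information complexity [13]. Linear estimators were obtained from convex duality by Donoho [14]. Splitting coefficients into a low-bias part and a low-noise part recalls the Bernoulli theorem [15], which we do not use. Conditional means of noise express convex domination, as in [16]. Bounding correlations by mutual information follows [17].

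## 6 Conclusion

For linear measures of fixed binary labels, we have determined the largest worst-case gain from adaptive labeling, up to logarithmic factors. It is $\min\{\kappa,\sqrt n,d\}$ for maximum error and $\min\{\kappa,n\}$ for arbitrary norms. Two stages suffice to attain both.

We have not optimized the logarithmic factors, and the design in Theorem 2 comes from an existence argument. The dependence on $d$ for general norms remains open, as do nonlinear measures beyond Corollary 1.

## A Consequences of an accurate adaptive procedure

In Appendices A–C, $\|\cdot\|$ is the maximum norm unless stated otherwise. Fix $\epsilon>e^{\rm ad}(n)$ and a procedure with error at most $\epsilon$. We may assume that it never repeats a query, and that it stops within $n$ queries on every binary input. Its *transcript* consists of its random seed, queries and answers.

Let $\varepsilon_i$ denote independent random signs. Define
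$$|\theta|_{\mathcal K}=\max\{\|\theta\|_\infty,\|\theta\|_1/P\},\qquad\mathcal K=\{\theta:|\theta|_{\mathcal K}\le1\},\qquad\|\theta\|_q^2=\sum_iq_i\theta_i^2 .$$
The dual norm $|a|_*=\max_{\theta\in\mathcal K}\langle a,\theta\rangle$ is the sum of the $P$ largest $|a_i|$. Put
$$L=\lceil\log_2(2n)\rceil,\qquad N=2nL^3,\qquad B=\min\{\kappa,n\},\qquad\beta=\frac1{16B}.$$

We use two standard facts.

- **Chain rule.** The KL divergence between two transcript laws is the expected sum of the divergences of the successive answers. For Bernoulli answers, ${\rm kl}(x,x')\le(x-x')^2/(x'(1-x'))$.
- **Two-point bound.** Suppose two transcript laws are within total variation $1/2$, and $\mathbb E_j\|\hat R-r_j\|\le\epsilon$ for $j=0,1$. The targets $r_j$ may depend on the transcript. Then $\|r_0-r_1\|\le4\epsilon$ for some transcript possible under both laws. This follows by integrating the triangle inequality against the minimum of the two laws.

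### A.1 The all-negative run

Let $p_i^0$ be the probability that item $i$ is queried when $y=0$. Thus $\sum_ip_i^0\le n$.

**Lemma 1.** *(i) If $|S|\le P$ and $p^0(S)\le1/2$, then $\|A\mathbf 1_S\|\le4\epsilon$.*

*(ii) For a row $a$ of $A$, form $\tilde a$ by zeroing the entries with $p^0_i\le1/2$ and $|a_i|>16\epsilon p_i^0$. Then $|a-\tilde a|_*\le8\epsilon$.*

*Proof.* The runs on $0$ and $\mathbf 1_S$ coincide with probability at least $1/2$. The two-point bound gives (i).

For (ii), let $S$ be a set of at most $P$ zeroed entries of one sign. If $p^0(S)\ge1/4$, some subset has $p^0$-mass in $[1/4,1/2]$. Its entries sum to more than $4\epsilon$ in absolute value, contradicting (i). So $p^0(S)<1/4$, and (i) gives $\sum_S|a_i|\le4\epsilon$. Now add the two signs. ∎

### A.2 Reducing the pool

Fix an integer $1\le k\le\log_2n$ and put $\lambda=n^{1/k}$. *Deleting* items means fixing their labels to zero. This preserves the guarantee of the adaptive procedure. We keep $P$ and $B$ fixed throughout.

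First delete the items with $p^0_i\le1/(2P)$, and give them $U_i=0$ in (1). By Lemma 1(i), this adds at most $4\epsilon$ to the static error. At most $\min\{M,2nP\}\le2BP$ items remain.

If $P<2\lambda n$, label all of them, at a cost of at most $4\lambda Bn$. The static design is then complete. So assume $P\ge2\lambda n$, and write ${\rm rad}(S)=\mathbb E\|\sum_{i\in S}\varepsilon_iA_i\|$.

**Lemma 2.** *There is a set $H$ with $|H|\le\lambda n$ such that ${\rm rad}(S)\le4k\epsilon$ whenever $S\cap H=\emptyset$ and $|S|\le P$.*

*Proof.* The function rad is monotone and subadditive. Let $w(S)$ be the least size of a set $Q\subseteq S$ with ${\rm rad}(S\setminus Q)\le2\epsilon$. By monotonicity, $w$ is superadditive on disjoint sets.

For $|S|\le P$, run the procedure on uniformly random labels supported on $S$. Given a transcript with query set $Q$, the other labels in $S$ remain uniform. By symmetry, the conditional error is at least ${\rm rad}(S\setminus Q)/2$. Hence $w(S)\le n$.

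Call $S$ *dense* if $1\le|S|\le n$ and $w(S)\ge|S|/\lambda$. Build $H$ by adding disjoint dense sets for as long as possible. The bound $|H|\le\lambda n$ is preserved: after an addition, $|H|\le\lambda n+n\le P$, so $|H|\le\lambda w(H)\le\lambda n$.

Now let $S_0=S$ be as in the statement, and let $S_{j+1}\subseteq S_j$ attain $w(S_j)$. Then ${\rm rad}(S_j)\le2\epsilon+{\rm rad}(S_{j+1})$ and $|S_1|\le n$. No $S_j$ is dense, so $|S_{j+1}|<|S_j|/\lambda$ whenever $j\ge1$ and $S_j\ne\emptyset$. Thus $S_{k+1}=\emptyset$, and ${\rm rad}(S)\le2(k+1)\epsilon$. ∎

Give the items of $H$ the values $p_i=1$ and $U_i=A_i$, so that their contribution is exact. Then delete them. We call what remains the *reduced pool*, and again write $M\le2BP$ for its size. If it is empty, we are done.

### A.3 Passing to a stochastic oracle

The stochastic oracle with mean $\eta\in[0,1]^M$ answers each query to $i$ with a fresh ${\rm Bernoulli}(\eta_i)$ draw.

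**Lemma 3.** *On the reduced pool, some procedure with fewer than $N$ stochastic queries estimates $A\eta$ with expected error at most $\epsilon_1=29\epsilon$ whenever $\|\eta\|_1\le P/4$.*

*Proof.* Lemma 2 gives $\|A_i\|\le4k\epsilon$. We may therefore clip each output coordinate of the original procedure to $[-4k\epsilon P,4k\epsilon P]$.

Running it on the stochastic oracle amounts to drawing independent labels $y_i\sim{\rm Bernoulli}(\eta_i)$. When $|y|>P$, the error is at most $8k\epsilon|y|$. Moreover,
$$\mathbb E\big[|y|\,\mathbf 1_{|y|>P}\big]\le P\,\mathbb Ee^{|y|-P}\le Pe^{-P/2}.$$
Since $k\le P$ and $P^2e^{-P/2}\le3$, we get $\mathbb E\|\hat R-Ay\|\le25\epsilon$. Let $Q$ be the query set. Jensen's inequality, conditionally on the transcript, gives
$$\mathbb E\|\hat R-A(\mathbf 1_Qy+\mathbf 1_{Q^c}\eta)\|\le25\epsilon .$$

Query each $i\in Q$ another $L^3$ times, and let $\bar y_i$ be the mean of the new answers. Output $\hat R+\sum_{i\in Q}(\bar y_i-y_i)A_i$. The extra error is $\|\sum_{i\in Q}(\bar y_i-\eta_i)A_i\|$.

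Let $\bar y'$ be an independent copy of $\bar y$ given $Q$. By symmetrization, contraction and the subgaussian maximal inequality, the extra error has conditional mean at most
$${\rm rad}(Q)\ \mathbb E\max_{i\in Q}|\bar y_i-\bar y_i'|\le4k\epsilon\sqrt{\log(2n)/L^3}\le4\epsilon.\qquad∎$$

**Lemma 4.** *On the reduced pool, there is a positive probability vector $q^*$ such that, for all $\theta$,*
$$\|A\theta\|\le C\epsilon\big(|\theta|_{\mathcal K}+\sqrt{BN}\,\|\theta\|_{q^*}\big).$$

*Proof.* The mean $\eta=\beta\mathbf 1$ has $\|\eta\|_1\le P/8$. Choose $q^*>0$ so that, under this mean, the procedure of Lemma 3 queries $i$ at most $Nq_i^*$ times in expectation.

Suppose $\theta\ge0$, and that both $|\theta|_{\mathcal K}$ and $\sqrt{BN}\|\theta\|_{q^*}$ are at most $1/8$. Then Lemma 3 also covers $\eta+\theta$. The divergence between the two transcript laws is at most $32BN\|\theta\|_{q^*}^2\le1/2$. Pinsker's inequality and the two-point bound give $\|A\theta\|\le4\epsilon_1$. For general $\theta$, rescale and split into positive and negative parts. ∎

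## B Proof of Theorem 1

The next lemma concerns the original pool. It holds for all $n\ge1$ and needs only that $\langle a,y\rangle$ is estimated with error at most $\epsilon$.

**Lemma 5.** *Let a row $a$ have constant sign on a set $S$ of size $s\ge64n$. Put $t=\min\{P,\lfloor s/4\rfloor\}$. Then some set $Q$ with $|Q|\le n$ satisfies*
$$\min\{t,\sqrt{st/n}\}\cdot\frac1s\sum_{i\in S\setminus Q}|a_i|\le C\epsilon .$$

*Proof.* Let $\Delta=\min\{t,\lfloor\sqrt{st/(64n)}\rfloor\}\ge1$. Compare two priors, in which the positives form a uniform subset of $S$ of size $t-\Delta$ or $t$.

Suppose $j<n$ items of $S$ have been queried, and $o\le t/2$ of them were positive. The next answer in $S$ has mean $(t-\Delta-o)/(s-j)$ or $(t-o)/(s-j)$. The latter is at most $1/2$, so the divergence is at most $8\Delta^2/(st)$.

Stop the run if $o$ exceeds $t/2$. The stopped transcripts have divergence at most $1/8$, and hence total variation at most $1/4$. The expected number of positives found is at most $nt/s$, so stopping has probability at most $2n/s\le1/32$. The full transcripts are therefore within total variation $1/2$.

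Given a transcript with query set $Q$, the two conditional means of $\langle a,y\rangle$ differ by $\Delta$ times the average of $a$ over $S\setminus Q$. By Jensen's inequality, the two-point bound applies to these conditional means. ∎

Fix a row and a sign. List the absolute values of the entries of that sign as $\alpha_1\ge\alpha_2\ge\cdots$. Apply Lemma 5 to the first $4P$ entries (or all, if there are fewer), and then to the first $s$ entries. This gives
$$\sum_{64n<j\le4P}\alpha_j\le C\epsilon\sqrt n,\tag{2}$$
$$\alpha_s\le C\epsilon\max\Big\{\frac1P,\sqrt{\frac n{sP}}\Big\}\quad\text{for }s>\max\{64n,4P\}.\tag{3}$$

Put $\Lambda=2+\log d$. By Bernstein's maximal inequality, (1) has error at most $C\epsilon$ if each row $a$ of $A$ and the matching row $u$ of $U$ satisfy
$$|a-u|_*\le C\epsilon,\qquad\max_{|S|\le P}\sum_{i\in S:\,p_i<1}\frac{u_i^2}{p_i}\le\frac{C\epsilon^2}\Lambda,\qquad\max_{i:\,p_i<1}\frac{|u_i|}{p_i}\le\frac{C\epsilon}\Lambda.\tag{4}$$
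We give three designs that satisfy (4).

**The term $\sqrt n$.** Take $u=\tilde a$ and $p_i=\min\{1,\Lambda\sqrt n\,p_i^0\}$. The cost is at most $\Lambda n^{3/2}$.

If $p_i<1$, then $p_i^0<1/2$. Hence $|u_i|/p_i\le16\epsilon/(\Lambda\sqrt n)$, and in particular $|u_i|\le8\epsilon/\sqrt n$. Among any $P$ such entries, use this last bound for the $64n$ largest of each sign, and use (2) for the rest. Their absolute values sum to at most $C\epsilon\sqrt n$. Together with Lemma 1(ii), this proves (4).

**The term $d$.** For each row and sign, treat the entry of rank $j$ by the first applicable rule below, capping probabilities at one.

- If $j\le64n$, sample it with probability one.
- If $j\le4P$, sample it with probability $\Lambda n\alpha_j/\sum_{64n<l\le4P}\alpha_l$.
- If $j\le nP$, sample it with probability $\Lambda n/j$.
- Otherwise, set the entry of $u$ to zero.

In the first three cases $u$ agrees with $a$. The second group satisfies (4) by (2). In the third group, (3) gives $u_i^2/p_i\le C\epsilon^2/(\Lambda P)$ and $|u_i|/p_i\le C\epsilon/\Lambda$ whenever $p_i<1$. The fourth group contributes at most $C\epsilon$ to $|a-u|_*$, again by (3).

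Let $p_i$ be the largest probability assigned to item $i$ by any row. This preserves (4), and the cost is at most $C\Lambda dn\log n$.

**The term $\kappa$.** Apply Appendix A.2 with $k=\lfloor\log_2n\rfloor$, so that $\lambda\le4$. This costs $O(Bn)$ labels and adds error at most $4\epsilon$. It remains to treat the reduced pool.

Zeroing coordinates increases neither norm in Lemma 4. Hence
$$|\langle\tilde a,\theta\rangle|\le C\epsilon\big(|\theta|_{\mathcal K}+\sqrt{BN}\|\theta\|_{q^*}\big).$$
By the Hahn–Banach theorem, $\tilde a=a'+u$ with
$$|a'|_*\le C\epsilon,\qquad\sum_iu_i^2/q_i^*\le C\epsilon^2BN .$$
Clip each $u_i$ to lie between $0$ and $\tilde a_i$, which preserves both bounds. Then $p_i=\min\{1,\Lambda(BNq_i^*+p^0_i)\}$ satisfies (4). The cost is at most $C\Lambda\kappa nL^3$.

Choose the cheapest design and let $\epsilon\downarrow e^{\rm ad}(n)$. ∎

## C Proof of Theorem 2

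It suffices to prove the statement for $e^{\rm is}$ in the maximum norm. Indeed, for any norm there is a linear map $\Psi$ into some $\mathbb R^{d'}$ with $\|x\|/2\le\|\Psi x\|_\infty\le\|x\|$. Estimate $\Psi Ay$, and return a point whose image under $\Psi$ is nearest to the estimate. This loses a factor of at most $4$.

By Appendix A.2, we may work on the reduced pool.

### C.1 Hiding a vector among decoys

Let $\theta$ be a random vector in $\mathcal K$. A *summary* of $\theta$ is a random variable $Z$, generated from $\theta$ by a Markov kernel, that determines a mask $D\in\{0,1\}^M$ and an estimate $\hat r\in\mathbb R^d$. We require that $D$ has the same conditional law for every value of $\theta$, with $\mathbb ED_i=1-1/L$ for all $i$.

The *distortion* of the summary is $\mathbb E\|\hat r-A(D\theta)\|$. Its *rate* is the mutual information $I(\theta;Z)$.

**Lemma 6.** *There is an absolute constant $C_1$ with the following property. If $v>0$ and $\mathbb E\theta_i^2\le v$ for all $i$, then $\theta$ has a summary with distortion at most $C_1\epsilon$ and rate at most $C_1(L^8Bnv+L^2)$.*

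*Proof.* **Layers.** Let $J=\lceil\log_2(2N)\rceil\le CL$. Expand the positive and negative parts of $\theta$ to $J$ binary places:
$$\theta=\sum_{l=1}^{2J}\sigma_lh_l\mathbf 1_{S_l}+\theta^\circ,\qquad\|\theta^\circ\|_\infty\le\frac1{2N}.$$
Here $(\sigma_l,h_l)$ runs over $\{\pm1\}\times\{2^{-1},\dots,2^{-J}\}$. The random sets $S_l$ satisfy
$$\sum_lh_l|S_l|\le P,\qquad\Pr(i\in S_l)\le v/h_l^2 .$$
Since $B\le N$ and $M\le2BP$, Lemma 4 gives $\|A(D\theta^\circ)\|\le C\epsilon$ for every mask $D$.

**Decoys.** Put
$$\gamma=\frac1{2JL},\qquad\mu_l=\min\{h_l^2,h_l/B\},\qquad K_l=\lfloor\gamma\mu_l/v\rfloor .$$
For each $l$, draw $K_l$ copies of $S_l$. All copies are independent of each other and of $\theta$. Let $F_l$ be their union. Then
$$\Pr(i\in F_l)\le\gamma,\qquad h_l\,\mathbb E|F_l|\le2\gamma P .$$

Add an independent random set $F_0$ so that $F=F_0\cup F_1\cup\dots\cup F_{2J}$ contains each item with probability exactly $1/L$. Set $D=\mathbf 1_{F^c}$.

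Let $F_{-l}$ be the union of all these sets except $F_l$. Define
$$T_l=(S_l\cup F_l)\setminus F_{-l},\qquad T_l^0=F_l\setminus F_{-l}.$$
Thus $\mathbf 1_{T_l}-\mathbf 1_{T_l^0}=D\mathbf 1_{S_l}$.

**The summary.** Define
$$t_l=\frac1J\Big\lceil J\max\Big\{h_l,\frac{h_l|T_l|}P\Big\}\Big\rceil,\qquad x_l=\frac{h_l}{8t_l},\qquad\eta_l=\beta\mathbf 1+x_l\mathbf 1_{T_l}.$$
Then $x_l\le\min\{1/8,Jh_l\}$ and $\|\eta_l\|_1\le P/4$.

Run the procedure of Lemma 3 independently on each $\eta_l$, obtaining $\hat r_l$. Let $Z$ consist of the sets $F_0,\dots,F_{2J}$, the numbers $t_l$, and the transcripts. Set
$$\hat r=\sum_l\sigma_l\big[8t_l(\hat r_l-\beta A\mathbf 1)-h_lA\mathbf 1_{T^0_l}\big].$$

**Distortion.** The $l$-th bracket differs from $h_lA(D\mathbf 1_{S_l})$ by $8t_l(\hat r_l-A\eta_l)$. Also,
$$\sum_l\mathbb Et_l\le\sum_l\Big(\frac1J+h_l+\frac{h_l\mathbb E|S_l|}P+2\gamma\Big)\le6 .$$
The distortion is therefore at most $48\epsilon_1+C\epsilon$.

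**Rate.** The sets $F_0,\dots,F_{2J}$ are independent of $\theta$. Given these sets, $h_l|T_l|/P$ lies in a fixed interval of length one. So each $t_l$ takes at most $J+1$ values.

The mean $\eta^0_l=\beta\mathbf 1+x_l\mathbf 1_{T_l^0}$ is determined by these sets and $t_l$. Write $\mathbb P_\eta$ for the transcript law under mean $\eta$. Using $\mathbb P_{\eta_l^0}$ as the reference law for the $l$-th run gives
$$I(\theta;Z)\le2J\log(J+1)+\sum_l\mathbb E\,{\rm KL}(\mathbb P_{\eta_l}\|\mathbb P_{\eta_l^0}).$$

Only queries to $S_l\setminus F$ contribute to the $l$-th divergence. By the quadratic bound on kl, and by its convexity in the first argument, each such query contributes
$${\rm kl}(\beta+x_l,\beta)\le\min\{2x_l^2/\beta,\ 2x_l\log(1/\beta)\}\le CL^2B\mu_l .$$

Given $F_{-l}$, the set $S_l$ and its $K_l$ decoys are exchangeable, and $\eta_l$ depends only on their union. Call an item *private* to one of these $K_l+1$ sets if it belongs to that set and to none of the others. The private parts are disjoint and receive equally many queries in expectation. So the expected number of queries to $S_l\setminus F$ is at most
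$$\frac N{K_l+1}\le\frac{Nv}{\gamma\mu_l}.$$
The divergences therefore sum to at most $2J\cdot CL^2BNv/\gamma\le CL^8Bnv$. ∎

### C.2 One proposal for each rate

Put $r_0=6C_1L^2$ and $\Gamma=12C_1L^8Bn$. Call $\theta$ *$r$-compressible* if it has a summary with rate at most $r$ and distortion at most $3C_1\epsilon$.

**Lemma 7.** *For each $r\ge r_0$, there is a probability vector $q$ such that every random $\theta\in\mathcal K$ with $\mathbb E\|\theta\|_q^2\le r/\Gamma$ is $r$-compressible.*

*Proof.* Let $v=2r/\Gamma$. Let $\mathcal V$ be the convex hull of the vectors $(\mathbb E\theta_i^2)_i$, over all $\theta$ that are not $r$-compressible. If $\mathcal V$ is empty, any $q$ works.

Suppose a point of $\mathcal V$ has all coordinates below $v$. It corresponds to a finite mixture of incompressible laws. Lemma 6 gives a kernel for this mixture with distortion at most $C_1\epsilon$ and rate at most $r/3$.

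Apply the same kernel to each component. The average distortion is unchanged. The average rate is at most $r/3$, because mutual information is concave in the input law. By Markov's inequality, some component has distortion at most $3C_1\epsilon$ and rate at most $r$. This is a contradiction.

So $\mathcal V$ is disjoint from the open convex set $\{x:\max_ix_i<v\}$. Separation gives a probability vector $q$ with $\langle q,x\rangle\ge v>r/\Gamma$ on $\mathcal V$. ∎

### C.3 The static design

Let $r_j=\lambda^jr_0$, and let $s$ be the least index with $r_s\ge\Gamma$. Since $\Gamma/r_0=2L^6Bn\le n^C$, we have $s\le Ck$. Let $q^j$ be given by Lemma 7 at rate $r_j$. Set
$$p_i=\min\Big\{1,\ 4\lambda\Gamma\Big(q_i^*+\sum_{j=0}^sq_i^j\Big)\Big\}.$$
Then $p_i>0$, and $\sum_ip_i\le C\lambda BnL^9$ as required.

Define the sampling noise by $\xi_i=\varepsilon_i\delta_i/p_i$ if $p_i<1$, and $\xi_i=0$ otherwise. Call a random $\theta\in\mathcal K$ *admissible* if it can be coupled with $\xi$ so that $\mathbb E[\xi\mid\theta]=\theta$.

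**Lemma 8.** *Every admissible $\theta$ satisfies $\mathbb E\|A\theta\|\le Ck\epsilon$.*

*Proof.* Let $\Phi(\theta)=\sum_ip_i\mathbb E\theta_i^2$. An admissible vector vanishes where $p_i=1$. Hence
$$\mathbb E\|\theta\|_q^2\le\frac{\Phi(\theta)}{4\lambda\Gamma}\qquad\text{for }q\in\{q^*,q^0,\dots,q^s\}.\tag{5}$$

**One step.** Suppose $\theta$ is admissible and $r$-compressible. Generate its summary $Z$ conditionally independently of $\xi$ given $\theta$. Put
$$\bar\theta=\mathbb E[\theta\mid Z]=\mathbb E[\xi\mid Z],\qquad\theta'=D\bar\theta\in\mathcal K .$$
We claim that $\theta'$ is admissible and that
$$\Phi(\theta')\le4r,\qquad\mathbb E\|A\theta'\|\ge(1-1/L)\,\mathbb E\|A\theta\|-6C_1\epsilon.\tag{6}$$

For admissibility, let $\tilde\xi$ be an independent copy of $\xi$. The mask is independent of $\xi$, and $\xi$ has independent coordinates. So $\xi'=D\xi+(1-D)\tilde\xi$ has the law of $\xi$. It satisfies $\mathbb E[\xi'\mid Z]=\theta'$.

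For the first inequality, fix $i$ with $p_i<1$. Apply the Donsker–Varadhan inequality to the law of $\xi_i$ given $Z$, with test function $\bar\theta_ip_i\xi_i/2$. Since $|\bar\theta_i|\le1$,
$$I(\xi_i;Z)\ge\mathbb E\Big[\tfrac12p_i\bar\theta_i^2-p_i\big(\cosh(\bar\theta_i/2)-1\big)\Big]\ge\tfrac14p_i\mathbb E\bar\theta_i^2 .$$
Independence of the $\xi_i$ and data processing now give
$$\Phi(\theta')\le\Phi(\bar\theta)\le4I(\xi;Z)\le4I(\theta;Z)\le4r .$$

For the second inequality, note that $\theta'=\mathbb E[D\theta\mid Z]$. So $\mathbb E\|A(D\theta)-A\theta'\|$ is at most twice the distortion. Jensen's inequality given $\theta$ yields $\mathbb E\|A(D\theta)\|\ge(1-1/L)\mathbb E\|A\theta\|$. This proves (6).

**Iteration.** The initial $\theta$ is $r_s$-compressible, because $\mathbb E\|\theta\|_{q^s}^2\le1\le r_s/\Gamma$. After a step at rate $r_j$ with $j\ge1$, inequalities (5) and (6) give $\mathbb E\|\theta'\|^2_{q^{j-1}}\le r_{j-1}/\Gamma$. So the next step can use rate $r_{j-1}$.

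After $s+1$ steps we reach a vector $\theta''$ with
$$\mathbb E\|\theta''\|_{q^*}^2\le r_0/\Gamma\le1/(BN).$$
Lemma 4 gives $\mathbb E\|A\theta''\|\le C\epsilon$. Unwinding (6), and using $s+1\le Ck\le CL$, we obtain
$$\mathbb E\|A\theta\|\le(1-1/L)^{-(s+1)}\big(C\epsilon+6(s+1)C_1\epsilon\big)\le Ck\epsilon.\qquad∎$$

### C.4 The estimator

Let $a_1,\dots,a_d$ be the rows of $A$, and let $a_0=0$. For $u=(u_0,\dots,u_d)$ with $u_w\in\mathbb R^M$, define
$$f(u)=\mathbb E\max_{0\le w\le d}\big[\,|a_w-u_w|_*+\langle u_w,\xi\rangle\big].$$
Equivalently, $f(u)$ is a maximum over kernels that choose an index $W$ given $\xi$. These kernels form a compact convex set. The objective is linear in the kernel and convex in $u$, so Sion's minimax theorem lets us exchange this maximum with the infimum over $u$.

Fix a kernel and put $\theta_w=\mathbb E[\xi\mid W=w]$. The infimum separates over $w$, and
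$$\inf_{u_w}\big[\,|a_w-u_w|_*+\langle u_w,\theta_w\rangle\big]=\begin{cases}\langle a_w,\theta_w\rangle,&\theta_w\in\mathcal K,\\-\infty,&\text{otherwise.}\end{cases}$$
A kernel with finite value therefore gives an admissible vector $\theta_W$, and its value is at most $\mathbb E\|A\theta_W\|$. By Lemma 8, some $u$ has $f(u)\le Ck\epsilon$.

Since $\mathbb E\xi=0$, we have $|a_w-u_w|_*\le f(u)$ for every $w$. Also $\mathbb E\max_w\langle u_w,\xi\rangle\le f(u)$. Let $U$ have rows $u_w-u_0$ for $w\ge1$. Using the symmetry of $\xi$,
$$\max_{|y|\le P}\|(A-U)y\|\le2f(u),\qquad\mathbb E\|U\xi\|\le2f(u).$$
By symmetrization and contraction, the estimator (1) satisfies
$$\mathbb E\|\hat R-Uy\|\le2\,\mathbb E\|U(y\xi)\|\le2\,\mathbb E\|U\xi\| .$$
Its error is thus at most $6f(u)\le Ck\epsilon$. Restore the items removed in Appendix A.2, and let $\epsilon\downarrow e^{\rm ad}(n)$. ∎

## D Proof of Corollary 1

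Write $y(T)$ for the number of positives in $T$. Let $R(y)$ be the linear measure listing $y(T_j)/|T_j|$ and $y(T_j)/P$ for all $j$, together with $|y|/P$.

Let $T$ be $T_1$ or $T_2\setminus T_1$. Suppose $y$ vanishes on $T$ and $|y|\le3P/4$. Run the given procedure on $y'=y+\mathbf 1_T$.

The recall of $T$ is $P/(4|y'|)\in[1/4,1]$, and it is estimated with error at most $2\epsilon$. Clipping and inverting estimates $|y'|/P$ with error at most $8\epsilon$. Multiplying by the clipped recall estimates then gives all of $R(y')$ with error at most $C\epsilon$. Subtracting $R(\mathbf 1_T)$ gives $R(y)$.

So $R$ can be estimated adaptively on each of the sub-pools $T_1^c$ and $T_1$, for labelings with at most $3P/4$ positives. Apply Theorem 1 to each, and add the two estimators. They are linear in $y$, and a labeling with at most $P$ positives is a sum of two with at most $P/2$. Hence the sum estimates $R(y)$ with error at most $C\epsilon$ for all $|y|\le P$.

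Finally, clip the estimate of $|y|/P$ to $[1/4,1]$ and the other coordinates to $[0,1]$. On this range, the precisions and recalls are Lipschitz functions of $R$ with an absolute constant. ∎

## E Proof of Theorem 3

In both parts the pool contains $G\le\kappa$ groups of $P$ items. Pad it with zero columns so that $M=\kappa P$. Let $\pi_j$ be the fraction of positives in group $j$, so that $\sum_j\pi_j\le1$. All draws below are uniform and with replacement.

### E.1 Part (a)

Take $P=128n$ and the measure $(\pi_1,\dots,\pi_G)$, padded with zero rows.

**Adaptive procedure.** Let $s=\lfloor n/(4G)\rfloor\ge\sqrt n/8$. Draw $s$ items from each group. Let $X_j$ count the positives from group $j$, and put $X=\max\{1,\sum_jX_j\}$. Then estimate $\pi_j$ by the mean of
$$n_j=s+\lfloor nX_j/(2X)\rfloor$$
fresh draws. At most $n$ labels are used.

By Chernoff bounds, with probability at least $1-1/n$ we have $X\le Cs$ and $s\pi_j\le2X_j+C\log n$ for all $j$. Since $n_j\ge\max\{s,nX_j/(2X)\}$, this event gives
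$$\frac{\pi_j}{n_j}\le\frac Cn+\frac{C\log n}{s^2}\le\frac{C\log n}n .$$
Bernstein's maximal inequality then bounds the conditional error by $C\log n/\sqrt n$. Off this event, the error is at most one.

**Static bound.** Consider a static procedure with budget $m$ and error $\epsilon$. Some group receives at most $m/G$ queries in expectation. With probability at least $1/2$, it receives at most $n'=\lceil2m/G\rceil\le2n$.

This event does not depend on the labels. Conditioning on it gives a procedure with $n'$ queries and error at most $2\epsilon$, for labelings supported on that group. Apply Lemma 5 with $S$ equal to the group, whose size is $P\ge64n'$. It gives $\epsilon\ge c/\sqrt{n'}\ge c\sqrt{G/m}$. ∎

### E.2 Part (b)

Put $b=\lfloor n/(2t^6)\rfloor$ and $G=\min\{\kappa,b\}$. Let $f:\{1,\dots,P\}\to\{\pm1\}^b$ have uniform, four-wise independent coordinates under a uniform input. One may take $P=2^b$, or $P=O(b^2)$ by [18].

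In every group, system $l$ predicts that item $x$ is positive when $f_l(x)=1$. The accuracies on group $j$, minus $1/2$, form the vector
$$R_j=\frac1P\sum_xy_{j,x}f(x).$$
The measure is $(R_1,\dots,R_G)$.

For a unit vector $z$, we have $\mathbb E_x\langle z,f\rangle^2=1$ and $\mathbb E_x\langle z,f\rangle^4\le3$. Hölder's inequality therefore gives
$$\|R_j\|_2\le1,\qquad\|R_j\|_2^2\le\sqrt3\,\pi_j^{3/2},\qquad\mathbb E_x|\langle z,f\rangle|\ge1/\sqrt3.\tag{7}$$

**Adaptive procedure.** Let $K=t^4$. Draw $GK$ items from the union of the groups. Select the groups containing the first $K$ positives drawn, or all positives drawn if there are fewer. For each selected group, estimate $R_j$ from $bt^2$ fresh draws. For the other groups, output zero. This uses at most $Gt^4+bt^6\le n$ labels.

Let $\pi_j>0$, and extend the first stage to an infinite sequence of draws. Group $j$ is missed only if none of its positives occurs among the first $GK$ draws, or none occurs among the first $K$ positive draws. Each event has probability at most $e^{-K\pi_j}$.

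A selected group has mean squared error at most $\pi_j/t^2$. By (7) and the bound $\sqrt xe^{-Kx}\le(2eK)^{-1/2}$, the total mean squared error is at most
$$\sum_j\pi_j\Big(\frac1{t^2}+2\sqrt{3\pi_j}\,e^{-K\pi_j}\Big)\le\frac{2.5}{t^2}.$$
Hence the error is at most $2/t$.

**Static bound.** Suppose the budget is at most $Gb/50$. Some group $j$ receives at most $b/50$ queries in expectation. Draw $z$ uniformly from $\{\pm1\}^b$. Label item $x$ of group $j$ positive exactly when $\langle z,f(x)\rangle>0$, and label all other items negative. By (7),
$$\langle z,R_j\rangle=\tfrac12\mathbb E_x|\langle z,f\rangle|\ge\tfrac12\sqrt{b/3}.$$

Project the estimate $\hat R_j$ onto the unit ball, which does not increase its error. The query set is independent of $z$, so $I(z;\hat R_j)\le(b/50)\log2$. For any fixed $r$ in the unit ball, $\langle z,r\rangle$ is $1$-subgaussian. The Donsker–Varadhan inequality thus gives $\mathbb E\langle z,\hat R_j\rangle\le\sqrt{2I(z;\hat R_j)}$. Therefore
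$$\mathbb E\|\hat R_j-R_j\|_2\ge\frac{\mathbb E\langle z,R_j-\hat R_j\rangle}{\sqrt b}\ge\frac1{2\sqrt3}-\sqrt{\frac{\log2}{25}}>\frac1{10}.$$

Finally, $b\ge n/(4t^6)$ and $G\ge\min\{\kappa,n\}/(4t^6)$. Hence $Gb/50\ge n\min\{\kappa,n\}/(800t^{12})$. ∎
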